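# Sparsity Thresholds Beyond Dictionary Splitting

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kuppinger, Durisi, and Bölcskei raised the basis pursuit threshold $(1+1/d)/2$ for a dictionary of coherence $d$ by splitting the dictionary into two less coherent parts. We prove two thresholds that need no split. The first replaces $d$ by a coherence of order $m$, which is at most $d$ and is computable in polynomial time for fixed $m\ge 11$. Up to a factor $1-1/m$ and an additive term $m$, this threshold is at least as large as any that can be derived from the coherence parameters of any split, into any number of parts. For random dictionaries it exceeds all of them by a factor of order $\sqrt m$. The second result shows that the threshold of Kuppinger et al. remains valid when the coherence of the parts is replaced by a parameter of column triples that is never larger. We extend it to more than two parts, where it is optimal up to an additive constant.

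## I. INTRODUCTION

Sparse recovery asks for the shortest expansion of a signal in a redundant system. Let $\mathbf D=[\mathbf d_1\dots\mathbf d_N]$ be a *dictionary*, that is, a matrix whose columns have unit $\ell_2$-norm and span $\mathbb C^M$. For $\mathbf y\in\mathbb C^M$, one would like to solve

(P0) minimize $\|\mathbf x\|_0$ subject to $\mathbf y=\mathbf D\mathbf x$,

where $\|\mathbf x\|_0$ counts nonzero entries. Its tractable substitute is *basis pursuit* [3]:

(P1) minimize $\|\mathbf x\|_1$ subject to $\mathbf y=\mathbf D\mathbf x$.

We call $\mathbf D$ *$k$-recoverable* if every $\mathbf x$ with $\|\mathbf x\|_0\le k$ is the unique solution of (P1) for $\mathbf y=\mathbf D\mathbf x$. Each such $\mathbf x$ is then also the unique solution of (P0).

The classical guarantee depends only on the coherence $d=\max_{i\ne j}|\mathbf d_i^*\mathbf d_j|$, which we assume to be positive. Kuppinger, Durisi, and Bölcskei [1] obtained a higher threshold by splitting $\mathbf D$ into two sub-dictionaries and using their coherences as well. They noted that choosing the best split is a combinatorial problem. This leaves two questions: how much can splitting achieve, and is a split needed to achieve it?

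*Contributions:* We define a coherence $\gamma_m\le d$ from sets of at most $2m$ columns and show that it can replace $d$ in the classical threshold (Theorem 1). We then compare the result with the best guarantee that the coherence parameters of a split can possibly imply (Theorem 2). The new threshold nearly attains this guarantee for every dictionary and every split. No split can certify $1/d$ nonzero entries, whereas for random dictionaries the new threshold certifies about $\sqrt m/(2d)$.

Theorem 3 strengthens the basis pursuit threshold [1, Th. 2] with no loss at all. It reaches the same conclusion from a weaker hypothesis, which can be checked by inspecting triples of columns. For explicit dictionaries, the gain over the thresholds in [1], [2], [5], [9], each with its best split, approaches the factor $2\sqrt2-1$.

*Notation:* The conjugate transpose is denoted by $^*$, the spectral radius by $\rho$, the all-ones vector by $\mathbf 1$, and the $i$th standard basis vector by $\mathbf e_i$. Norms without a subscript are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. "Nonnegative" is meant entrywise. The submatrix of $\mathbf H$ with rows in $S$ and columns in $J$ is $\mathbf H_{S,J}$, and $\mathbf H_S=\mathbf H_{S,S}$.

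## II. PREVIOUS RESULTS

A dictionary is $k$-recoverable if and only if [5], [15, Ch. 4]

$$\|\mathbf v_S\|_1<\|\mathbf v_{S^c}\|_1\quad\text{whenever } \mathbf D\mathbf v=\mathbf 0,\ \mathbf v\neq\mathbf 0,\ |S|\le k. \tag{1}$$

By [4], [5], this holds if

$$k<\tfrac12\left(1+1/d\right). \tag{2}$$

For a union of two orthonormal bases, $k<(\sqrt2-1/2)/d$ suffices [6], and this constant is tight [7]. For $L$ orthonormal bases, [5] gives the threshold $\bigl(\sqrt2-1+\frac1{2(L-1)}\bigr)/d$.

Suppose that $\mathbf D$ splits into two parts with coherences $a\le b$. For $b<d<3/5$, the threshold in [1, Th. 2] is

$$T_2(d,b)=\frac{(1+b)\bigl(2\sqrt{2d(d+b)}-d-3b\bigr)}{2(d^2-b^2)}. \tag{3}$$

In the remaining cases it equals (2) or admits at most one nonzero entry [2, Sec. II-B]. Li and Zhong [9, Th. 3], extending [5], [8], treat any number of parts. Their condition involves $d$, the coherence of each part, and the number of nonzero entries in each part.

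Small column subsets have also been used to certify recovery. Koiran and Zouzias [10, Th. 1] show that the restricted isometry constant of order $k\ge m$ is at most $(k-1)/(m-1)$ times that of order $m$. For random matrices this already gains a factor of order $\sqrt m$ over coherence. Cho, Mishra, and Xu [11] extrapolate null space constants in a similar way. To our knowledge, neither method has been shown to reach the thresholds obtained by splitting.

## III. TWO SPARSITY THRESHOLDS WITHOUT A SPLIT

Let $\mathbf H$ be the matrix with zero diagonal and off-diagonal entries $|\mathbf d_i^*\mathbf d_j|$. For $m\ge2$, set $\mathbf c_{S,J}=\frac1m\mathbf H_{S,J}\mathbf 1$ and

$$\lambda_m=\max_S\rho(\mathbf H_S),\qquad r_m=\max_{S,J}\rho\bigl(\mathbf H_S+\mathbf c_{S,J}\mathbf 1^T\bigr),$$

where $S\ne\emptyset$ and $J$ are disjoint sets of at most $m$ indices each. The *coherence of order $m$* is

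$$\gamma_m=\max\left\{\frac{\lambda_m}{m-1},\ \frac{r_m}{2m-1}\right\}.$$

Bounding spectral radii by row sums gives $\gamma_m\le d$. Computing $\gamma_m$ takes $O(N^{2m})$ eigenvalue problems of size at most $m$.

Our first threshold rests on the following inequality, which passes from small index sets to large ones.

*Lemma 1:* Let $k\ge12$ and $\gamma>0$. Let $\mathbf A$ be a nonnegative symmetric $k\times k$ matrix with zero diagonal and $\rho(\mathbf A)\le(k-1)\gamma$, and let $\mathbf c$ be a nonnegative vector. If every principal submatrix of order $k-1$ of $\mathbf A+\mathbf c\mathbf 1^T$ has spectral radius at most $(2k-3)\gamma$, then

$$\rho(\mathbf A+\mathbf c\mathbf 1^T)\le(2k-1)\gamma .$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Let $k\ge m\ge11$. A dictionary is $k$-recoverable if

$$k<\tfrac12\left(1+1/\gamma_m\right). \tag{4}$$

*Proof:* See Appendix B. ∎

The threshold (4) is never below (2). It is also sharp, by the example known to make (2) sharp [14]: the $2k$ vertices of a regular simplex have $\gamma_m=1/(2k-1)$ and sum to zero, so they violate (1).

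We next compare (4) with splitting. Consider a split of $\mathbf D$ into any number of parts. Its *coherence matrix* records the coherence of each part (zero for a single column) and the largest absolute inner product between each two parts. Let $s$ be the largest integer such that every dictionary having a split with this coherence matrix is $s$-recoverable. No threshold that depends only on these parameters, known or not, can admit more than $s$ nonzero entries.

*Theorem 2:* Let $m\ge2$.

(i) For every dictionary and every split,
$$s<\frac1d\qquad\text{and}\qquad \frac12\Bigl(1+\frac1{\gamma_m}\Bigr)>\Bigl(1-\frac1m\Bigr)(s-m).$$

(ii) Let the $N\ge M$ columns be independent and uniform on the unit sphere of $\mathbb C^M$. Fix $m$, and let $M\to\infty$ with $\log N=o(M)$. Then, with probability tending to one,
$$\frac12\Bigl(1+\frac1{\gamma_m}\Bigr)\ge(1-o(1))\,\frac{m-1}{2\sqrt m}\cdot\frac1d .$$

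*Proof:* See Appendix C. ∎

For large $s$, one polynomial-time computation therefore certifies any prescribed fraction, less than one, of what the best split could certify. For random dictionaries it beats every split by a factor that is asymptotically above $1.5$ for $m=11$ and is unbounded in $m$.

The cost of computing $\gamma_m$ makes these results mainly of theoretical interest, and we do not know whether Theorem 1 holds for $m<11$. Our second threshold is much cheaper. For $L\ge3$, complement (3) by

$$T_L(d,b)=\frac{(L-1)(1+b)}{(2L-3)d+b}.$$

*Theorem 3:* Let $L\ge2$ and $0\le b<d\le1$.

(i) Suppose that $\mathbf D$ has coherence at most $d$ and that, among any $L+1$ columns, some two have absolute inner product at most $b$. Then $\mathbf D$ is $k$-recoverable for all $k<T_L(d,b)$.

(ii) There is a dictionary of coherence at most $d$, consisting of at most $L$ parts of coherence at most $b$, that is not $k$-recoverable for some $k<T_L(d,b)+L+1$.

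*Proof:* See Appendix D. ∎

By the pigeonhole principle, a split into $L$ parts of coherence at most $b$ implies the hypothesis of (i). For $L=2$, the smallest admissible value of $b$ is

$$\max_{i<j<l}\ \min\{|\mathbf d_i^*\mathbf d_j|,\ |\mathbf d_i^*\mathbf d_l|,\ |\mathbf d_j^*\mathbf d_l|\}.$$

This value is found from $\mathbf H$ in $O(N^3)$ steps, and it is at most the parameter $b$ of every split into two parts.

The hypothesis can hold when no useful split exists. Take a $\Delta$-regular triangle-free graph with chromatic number $\chi\ge3$. The 5-cycle is an example, and Kneser graphs give arbitrarily large $\chi$ [16]. Attach mutually orthogonal copies of $\mathbb C^B$ to the edges. On each edge, give one endpoint the standard basis and the other the Fourier basis. A vertex that receives the bases $(\mathbf f_{j,1},\dots,\mathbf f_{j,B})$, $1\le j\le\Delta$, contributes the orthonormal columns

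$$\Delta^{-1/2}\sum_{j=1}^{\Delta}\exp(2\pi\mathrm i\,jl/\Delta)\,\mathbf f_{j,n},\qquad 1\le l\le\Delta,\ 1\le n\le B.$$

The resulting dictionary has $N=2M$. Columns at adjacent vertices have absolute inner product $d=1/(\Delta\sqrt B)$, and all other pairs are orthogonal. Theorem 3(i), with $L=2$ and $b=0$, gives the threshold $(\sqrt2-1/2)/d$.

Every split of this dictionary has a part of coherence $d$ or has at least $\chi$ parts. In particular, [1, Th. 2] gives only (2). In either case, the counterexample of Theorem 3(ii) for $L=\chi$ and $b=0$ can be appended in an orthogonal space without changing $d$ or the coherences of the parts. Any threshold based on these parameters, including those in [5], [9], thus admits fewer than $T_\chi(d,0)+\chi+1$ nonzero entries. The gain from Theorem 3 approaches $2\sqrt2-1$ as $B\to\infty$ and then $\chi\to\infty$.

## APPENDIX A
## PROOF OF LEMMA 1

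We use the following standard fact here and in the next two appendices. Let $\mathbf A$ and $\mathbf c$ be nonnegative, and let $z>\rho(\mathbf A)$. The Neumann series shows that $(z\mathbf I-\mathbf A)^{-1}$ is nonnegative. With $F(z)=\mathbf 1^T(z\mathbf I-\mathbf A)^{-1}\mathbf c$, we have

$$\operatorname{sign}\bigl(\rho(\mathbf A+\mathbf c\mathbf 1^T)-z\bigr)=\operatorname{sign}\bigl(F(z)-1\bigr). \tag{5}$$

This is clear for $\mathbf c=\mathbf 0$. Otherwise $F$ decreases strictly to zero and $\det(z\mathbf I-\mathbf A-\mathbf c\mathbf 1^T)=\det(z\mathbf I-\mathbf A)(1-F(z))$. Then (5) follows because the spectral radius of a nonnegative matrix is an eigenvalue.

By scaling, assume that $\gamma=1/2$. Put $\mathbf C=\mathbf A+\mathbf I/2$, so that $\|\mathbf C\|\le k/2$, and let

$$\mathbf R=((k-1)\mathbf I-\mathbf C)^{-1},\qquad \mathbf R'=(k\mathbf I-\mathbf C)^{-1}.$$

These matrices commute, are nonnegative and positive definite, and satisfy

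$$\mathbf R-\mathbf R'=\mathbf R\mathbf R',\qquad\|\mathbf R\|\le\frac2{k-2},\qquad\|\mathbf R'\|\le\frac2k .$$

Define $\mathbf w=\mathbf R\mathbf 1$, $\mathbf w'=\mathbf R'\mathbf 1$, and

$$t_i=R_{ii}/w_i\in(0,1],\qquad \sigma_i=t_i-\tfrac12,\qquad g=\mathbf t^T\mathbf w'.$$

*Reduction to $g\ge1$:* Let $\mathbf u=\mathbf R\mathbf c$, $F=\mathbf 1^T\mathbf u$, and $F'=\mathbf 1^T\mathbf R'\mathbf c=F-\mathbf u^T\mathbf w'$. By (5), we must show that $F'\le1$.

Delete row and column $i$ of $\mathbf R^{-1}$, invert, and pad with zeros. The result is $\mathbf R-\mathbf R\mathbf e_i\mathbf e_i^T\mathbf R/R_{ii}$. The hypothesis and (5), with $z=k-3/2$, therefore give $F-u_iw_i/R_{ii}\le1$, that is, $u_i\ge(F-1)t_i$.

If $F\le1$, then $F'\le F\le1$. If $F>1$, then $F'\le F-(F-1)g$, which is at most $1$ provided that $g\ge1$. It remains to prove this last inequality.

*An identity for $g$:* The matrix $\mathbf Y=\mathbf C^2\mathbf R$ is positive semidefinite and equals $(k-1)^2\mathbf R-(k-1)\mathbf I-\mathbf C$. Since $\operatorname{tr}\mathbf C=k/2$,

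$$\operatorname{tr}\mathbf Y=(k-1)^2\operatorname{tr}\mathbf R-k^2+k/2 .$$

From $\mathbf C\mathbf w=(k-1)\mathbf w-\mathbf 1$ and $\mathbf C\mathbf w'=k\mathbf w'-\mathbf 1$ we get

$$\mathbf Y\mathbf w'=\mathbf C^2(\mathbf w-\mathbf w')=(k-1)^2\mathbf w-k^2\mathbf w'+\mathbf 1 .$$

As $\mathbf t^T\mathbf w=\operatorname{tr}\mathbf R$, these two relations yield

$$k^2(g-1)=\sum_i\sigma_i+\operatorname{tr}\mathbf Y-\mathbf t^T\mathbf Y\mathbf w'. \tag{6}$$

*A bound on the $\sigma_i$:* We claim that

$$\sum_i\sigma_i\ge\frac32\sum_i\sigma_i^2. \tag{7}$$

Positive definiteness gives $R_{ii}\ge2v_i-\mathbf v^T\mathbf R^{-1}\mathbf v$ for every real $\mathbf v$. Take $\mathbf v=(\mathbf e_i+\mathbf w/2)/(k-1)$. Using $\mathbf 1^T\mathbf w\le2k/(k-2)$, we obtain

$$R_{ii}\ge\frac{2+w_i}{k-1}-\frac{k-\frac12+\frac14\mathbf 1^T\mathbf w}{(k-1)^2}\ge\frac{2+w_i}{k-1}-\frac1{k-2}.$$

With $\omega_i=(k-2)w_i$ and $\kappa=(k-3)/(k-1)$, it follows that

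$$\beta_i:=\frac{\kappa(2-\omega_i)}{2\omega_i}\le\sigma_i\le\frac12 .$$

We have $\omega_i(2+\omega_i)\ge3\kappa$. This is clear if $\omega_i\ge1$. If $\omega_i<1$, then $\beta_i\le1/2$ gives $3\kappa\le3\omega_i/(2-\omega_i)\le\omega_i(2+\omega_i)$.

Consider the concave function $\phi_i(x)=x-\frac32x^2-\frac\kappa8\omega_i(2-\omega_i)$. Since $\omega_i(2-\omega_i)\le1$, we have $\phi_i(1/2)\ge0$. Moreover,

$$\phi_i(\beta_i)=\beta_i^2\Bigl(\frac{\omega_i(2+\omega_i)}{2\kappa}-\frac32\Bigr)\ge0 .$$

Hence $\phi_i(\sigma_i)\ge0$. Finally, $\mathbf 1^T\mathbf R^2\mathbf 1\le\frac2{k-2}\mathbf 1^T\mathbf R\mathbf 1$ says that $\sum_i\omega_i(2-\omega_i)\ge0$. Summing $\phi_i(\sigma_i)\ge0$ over $i$ proves (7).

*Conclusion:* Suppose that $g<1$. Let $y=\|\mathbf Y\|$, so that $y\le\operatorname{tr}\mathbf Y$ and $y\le k^2/(2(k-2))$. Put $a=2/\sqrt k$. Then $\|\mathbf w'\|\le a$ and $\|\mathbf t\|^2=k/4+\sum_i(\sigma_i+\sigma_i^2)$. Polarization and (7) give

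$$\mathbf t^T\mathbf Y\mathbf w'\le\frac y4\Bigl\|a\mathbf t+\frac{\mathbf w'}a\Bigr\|^2\le\frac y4\Bigl(2+2g+\frac4k\sum_i(\sigma_i+\sigma_i^2)\Bigr)\le y+\frac{5y}{3k}\sum_i\sigma_i .$$

Inserting this into (6), and using $\sum_i\sigma_i\ge0$ and $k\ge12$, we find

$$k^2(g-1)\ge\Bigl(1-\frac{5k}{6(k-2)}\Bigr)\sum_i\sigma_i\ge0 .$$

This contradicts $g<1$.

## APPENDIX B
## PROOF OF THEOREM 1

We begin with the averaging argument of [10]. Let $|S|=n\ge m$, let $\mathbf v$ be a unit Perron vector of $\mathbf H_S$, and let $U$ be a uniformly random $m$-subset of $S$. Then

$$\frac{m(m-1)}{n(n-1)}\rho(\mathbf H_S)=\mathbb E\,\mathbf v_U^T\mathbf H_U\mathbf v_U\le\lambda_m\,\mathbb E\|\mathbf v_U\|^2=\lambda_m\frac mn ,$$

so $\rho(\mathbf H_S)\le(n-1)\gamma_m$.

Now fix $J$ with $|J|\le m$. For every $S$ disjoint from $J$,

$$\rho(\mathbf H_S+\mathbf c_{S,J}\mathbf 1^T)\le\bigl(2\max\{|S|,m\}-1\bigr)\gamma_m .$$

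This holds by definition for $|S|\le m$, and it follows for larger $S$ by induction from Lemma 1. By (4), the right-hand side is less than $1$ when $|S|\le k$. In that case $\rho(\mathbf H_S)<1$, and (5) gives

$$\mathbf 1^T(\mathbf I-\mathbf H_S)^{-1}\mathbf c_{S,J}<1. \tag{8}$$

Suppose that (1) fails for a null vector $\mathbf v$, and put $p_i=|v_i|$. The equations $\mathbf d_i^*\mathbf D\mathbf v=0$ imply, entrywise,

$$\mathbf p\le\mathbf H\mathbf p. \tag{9}$$

Let $S$ index the $\min\{k,N\}$ largest entries of $\mathbf p$, and normalize so that $\|\mathbf p_S\|_1=1$. Then $\|\mathbf p_{S^c}\|_1\le1$, and $p_j\le1/k\le1/m$ for $j\notin S$.

We decompose $\mathbf p_{S^c}$ in the manner of [13]. The vector $m\mathbf p_{S^c}$ has entries in $[0,1]$ with sum at most $m$. It is therefore a convex combination of indicator vectors of sets $J\subseteq S^c$ with $|J|\le m$. Consequently $\mathbf c=\mathbf H_{S,S^c}\mathbf p_{S^c}$ is a convex combination of the vectors $\mathbf c_{S,J}$.

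By (9), $(\mathbf I-\mathbf H_S)\mathbf p_S\le\mathbf c$. Since $(\mathbf I-\mathbf H_S)^{-1}$ is nonnegative, (8) yields the contradiction

$$1=\mathbf 1^T\mathbf p_S\le\mathbf 1^T(\mathbf I-\mathbf H_S)^{-1}\mathbf c<1 .$$

## APPENDIX C
## PROOF OF THEOREM 2

We first turn a large spectral radius into a counterexample.

*Lemma 2:* Let $\mathbf A$ be a nonnegative symmetric $K\times K$ matrix with zero diagonal, let $\mathbf h\in[0,d]^K$, and suppose that $z=\rho(\mathbf A+\mathbf h\mathbf 1^T)\ge1+d$. Then there is a dictionary that is not $K$-recoverable and consists of unit vectors $\mathbf a_1,\dots,\mathbf a_K$ and a possibly empty orthonormal family $\mathbf b_1,\dots,\mathbf b_n$, with $|\mathbf a_i^*\mathbf a_j|\le A_{ij}$ for $i\ne j$ and $|\mathbf a_i^*\mathbf b_l|\le h_i$.

*Proof:* The matrix $\boldsymbol\Gamma=\mathbf I-\mathbf A/z$ is positive semidefinite because $\rho(\mathbf A)\le z$. If it is singular, take $n=0$ and vectors $\mathbf a_i$ with Gram matrix $\boldsymbol\Gamma$.

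Otherwise, $\mathbf u=(z\mathbf I-\mathbf A)^{-1}\mathbf h$ is nonnegative, and $\mathbf 1^T\mathbf u=1$ by (5). As $\boldsymbol\Gamma\mathbf u=\mathbf h/z$, the number $\eta=\mathbf u^T\boldsymbol\Gamma\mathbf u$ lies in $(0,d/z]$. Put $n=\lfloor1/\eta\rfloor\ge1$ and $\theta=(n\eta)^{-1/2}$. From $1\ge n\eta>1-\eta\ge1/z$ we get $1\le\theta\le z$. The matrix

$$\begin{bmatrix}\boldsymbol\Gamma&-\theta\boldsymbol\Gamma\mathbf u\mathbf 1^T\\-\theta\mathbf 1\mathbf u^T\boldsymbol\Gamma&\mathbf I_n\end{bmatrix}$$

has the positive semidefinite Schur complement $\mathbf I_n-\mathbf 1\mathbf 1^T/n$. It is thus the Gram matrix of unit vectors that obey the required bounds. It annihilates the vector $(\theta n\mathbf u,\mathbf 1)$, whose two blocks have $\ell_1$-norms $\theta n\ge n$ and $n$. Hence (1) fails for $k=K$. ∎

*Part (i):* In the following constructions, each new vector is a *copy* of some column of $\mathbf D$. Copies of the same column are orthogonal, and copies of columns $i\ne j$ have absolute inner product at most $H_{ij}$. We append the copies to $\mathbf D$ in an orthogonal space and assign each to the part of its original. This leaves the coherence matrix unchanged, so the enlarged dictionary is $s$-recoverable. Write $\mathbf E_q$ for the $q\times q$ all-ones matrix.

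Let $S$ be any set with $\lambda=\rho(\mathbf H_S)>0$, and let $q=\lceil1/\lambda\rceil$. The matrix $\mathbf I-(\mathbf H_S\otimes\mathbf E_q)/(q\lambda)$ is the Gram matrix of $q|S|$ linearly dependent copies. By (1), $2s<q|S|$. Taking for $S$ a pair that attains $d$ gives $s\le\lceil1/d\rceil-1<1/d$.

The second inequality in (i) is trivial for $s\le m$, so let $s>m$. Taking a set $S$ that attains $\lambda_m$ gives $2s<m/\lambda_m+m$, and hence

$$\lambda_m<\frac m{2(s-m)}. \tag{10}$$

We claim that also

$$r_m<\frac m{s-m}. \tag{11}$$

By (10), we may assume that $r_m>\lambda_m$. Let $S,J$ attain $r_m$. Then (5) gives $\mathbf 1^T(r_m\mathbf I-\mathbf H_S)^{-1}\mathbf c_{S,J}=1$. Since $|J|\le m$, some column $\mathbf h$ of $\mathbf H_{S,J}$ satisfies $\mathbf 1^T(r_m\mathbf I-\mathbf H_S)^{-1}\mathbf h\ge1$. By (5) again, $\rho(\mathbf H_S+\mathbf h\mathbf 1^T)\ge r_m$.

With $q=\lceil(1+d)/r_m\rceil$, Lemma 2 applies to the matrix $\mathbf H_S\otimes\mathbf E_q$ and the vector $\mathbf h\otimes\mathbf 1$. It produces copies that are not $qm$-recoverable. Therefore $s+1\le qm<m(1+d)/r_m+m$. As $d(s-m)<1$,

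$$r_m<\frac{m(1+d)}{s-m+1}\le\frac m{s-m},$$

which is (11). Together, (10) and (11) give $1/(2\gamma_m)>(1-1/m)(s-m)$.

*Part (ii):* All asymptotic bounds on random quantities below hold with probability tending to one. For $i\ne j$ and $0\le x\le1$, the event $|\mathbf d_i^*\mathbf d_j|^2>x$ has probability $(1-x)^{M-1}$. By unitary invariance, these events are pairwise independent. The union bound and Chebyshev's inequality then give

$$d^2=(2+o(1))\frac{\log N}M\to0 .$$

Write $\mathbf d_i=\mathbf g_i/\|\mathbf g_i\|$ with independent standard complex Gaussian vectors $\mathbf g_i$. Since $\log N=o(M)$, we have $\min_i\|\mathbf g_i\|^2\ge(1-o(1))M$.

Fix $n\ge2$. For $U=\{i_1<\dots<i_n\}$, let $\mathbf P_l$ project onto the span of $\mathbf d_{i_1},\dots,\mathbf d_{i_{l-1}}$. Successive conditioning shows that $X_U=\sum_l\|\mathbf P_l\mathbf g_{i_l}\|^2$ has the Gamma distribution with shape $\binom n2$ and scale $1$. For fixed $\varepsilon>0$,

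$$\Pr\{X_U>(1+\varepsilon)n\log N\}=N^{-(1+\varepsilon)n+o(1)},$$

so the union bound gives $\max_UX_U\le(1+o(1))n\log N$. By Geršgorin's theorem, $\sum_{j<l}|\mathbf d_{i_j}^*\mathbf d_{i_l}|^2\le(1+nd)\|\mathbf P_l\mathbf d_{i_l}\|^2$. Hence, uniformly in $U$,

$$\|\mathbf H_U\|_F^2\le\frac{2(1+nd)X_U}{\min_i\|\mathbf g_i\|^2}\le(1+o(1))\,nd^2 .$$

Taking $n=m$ gives $\lambda_m\le(1+o(1))\sqrt m\,d$. Taking $n=2m$ gives

$$\rho(\mathbf H_S+\mathbf c_{S,J}\mathbf 1^T)\le\|\mathbf H_S\|_F+\|\mathbf H_{S,J}\|_F\le\sqrt{3/2}\,\|\mathbf H_{S\cup J}\|_F\le(1+o(1))\sqrt{3m}\,d .$$

Thus $\gamma_m\le(1+o(1))\,d\sqrt m/(m-1)$, which proves (ii).

## APPENDIX D
## PROOF OF THEOREM 3

Put $e=d-b>0$ and $f(y)=y/(1+ey)$. Let $\alpha_1=d+b$ and $\alpha_l=2d$ for $2\le l\le L$.

*A partition adapted to a null vector:* Suppose that (1) fails for $\mathbf v$ and $S$. Let $p_i=|v_i|$, write $p(U)=\sum_{i\in U}p_i$, and normalize so that $\|\mathbf p\|_1=2$. Join $i$ and $j$ when $H_{ij}>b$, and let $\mathcal N(i)$ be the neighborhood of $i$. By hypothesis, this graph has no clique of size $L+1$. From (9),

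$$(1+b)p_i\le2b+e\,p(\mathcal N(i)).$$

We now use a weighted form of Erdős's proof of Turán's theorem [12]. Let $U_1=\{1,\dots,N\}$. While $U_l\ne\emptyset$, choose $i_l\in U_l$ to maximize $p(\mathcal N(i_l)\cap U_l)$, and set

$$U_{l+1}=\mathcal N(i_l)\cap U_l,\qquad V_l=U_l\setminus U_{l+1}.$$

The indices $i_l$ form a clique, so there are at most $L$ steps. Adding empty sets if necessary, we get a partition $V_1,\dots,V_L$. For $i\in V_l$, the choice of $i_l$ gives

$$p(\mathcal N(i))\le2-p(U_l)+p(U_{l+1})=2-p(V_l),$$

and therefore

$$(1+b)p_i\le2d-e\,p(V_l). \tag{12}$$

Let $y_l=|S\cap V_l|/(1+b)$ and $q_l=p(V_l\setminus S)$, and relabel the sets so that $y_1$ is the smallest $y_l$. Summing (12) over $S\cap V_l$ and rearranging gives $p(S\cap V_l)\le f(y_l)(2d-eq_l)$. With $Q=\sum_lq_l\le1$, we obtain

$$2-Q\le2d\sum_lf(y_l)-eQf(y_1).$$

Since $ef(y_1)<1$ and $Q\le1$, this implies

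$$\sum_l\alpha_lf(y_l)\ge1. \tag{13}$$

For an actual split with equal coherences, (13) is the negation of the condition in [9, Th. 3]. Here the sets $V_l$ depend on $\mathbf v$ and need not have small coherence.

As $|S|=(1+b)\sum_ly_l$, part (i) follows once we show that the minimum of $\sum_ly_l$ over all nonnegative real solutions of (13) is $T_L(d,b)/(1+b)$.

*The case $L=2$:* Inequality (13) is equivalent to $\sum_l\alpha_l/(1+ey_l)\le2\alpha_1$. By the Cauchy–Schwarz inequality,

$$2+e(y_1+y_2)\ge\frac{(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2}{2\alpha_1},$$

which rearranges to $y_1+y_2\ge T_2(d,b)/(1+b)$. Equality holds here and in (13) when $1+ey_l=\sqrt{\alpha_l}(\sqrt{\alpha_1}+\sqrt{\alpha_2})/(2\alpha_1)$, and these $y_l$ are nonnegative.

*The case $L\ge3$:* Let $\bar y=1/((2L-3)d+b)$. Then $2d(L-1)f(\bar y)=1$ and

$$f'(\bar y)=\Bigl(1-\frac e{2d(L-1)}\Bigr)^2\ge1-\frac e{2d}=\frac{\alpha_1}{2d}.$$

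Use $f(y_1)\le y_1$, and for $l\ge2$ bound the concave function $f$ by its tangent at $\bar y$. Then (13) gives

$$1\le1+2df'(\bar y)\Bigl(\sum_ly_l-(L-1)\bar y\Bigr).$$

Hence $\sum_ly_l\ge(L-1)\bar y=T_L(d,b)/(1+b)$. Equality holds here and in (13) at $(0,\bar y,\dots,\bar y)$. This proves (i).

*Part (ii):* Let $(y_l)$ be the minimizer just found, and put $u_l=\alpha_lf(y_l)$, so that $\sum_lu_l=1$. Form $L$ classes of sizes $k_l=\lceil(1+b+d)y_l\rceil$, and let $K=\sum_lk_l$. Let $\mathbf A$ have zero diagonal, entries $b$ within classes, and entries $d$ between classes. For $i$ in class $l$, set $h_i=\alpha_l-d$ and $x_i=u_l/k_l>0$. Then

$$\bigl[(\mathbf A+b\mathbf I+\mathbf h\mathbf 1^T)\mathbf x\bigr]_i=\alpha_l-eu_l=u_l/y_l\ge(1+b+d)x_i .$$

Thus $\rho(\mathbf A+\mathbf h\mathbf 1^T)\ge1+d$, and Lemma 2 gives a dictionary that is not $K$-recoverable. Assigning its orthonormal family to class $1$, where $h_i=b$, yields the required split.

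Finally, the vector with $y_2=1/(d+b)$ and all other entries zero satisfies (13). The minimizer therefore has $d\sum_ly_l\le1$, and

$$K<(1+b+d)\sum_ly_l+L\le T_L(d,b)+L+1 .$$
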